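# Projection Methods with Long Alternated Inertial Steps for Variational Inequalities: Convergence and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shehu and Iyiola proved weak convergence of the projection and contraction method with alternated inertial steps for solvable variational inequalities whose operator is pseudo-monotone, $L$-Lipschitz and sequentially weakly continuous. They assume a relaxation $\gamma\in(0,2)$, a step-size $\lambda<1/L$, and inertial factors in $[0,\alpha]$ with $\alpha<(2-\gamma)/\gamma$. For the same method and the same problems, we prove convergence in an explicit range of $\alpha$ that is strictly larger for every $\gamma$ and $\lambda$. Some step-size guarantees convergence on this whole class if and only if
$$\alpha<\alpha_+:=\frac{1-\gamma+\sqrt{1+2\gamma-\gamma^2}}{\gamma}.$$
For $\gamma=1$, the bound $1$ thus becomes $\sqrt2$. For fixed $\gamma$ and a given step-size, we locate the threshold up to $O((\lambda L)^2)$ and show that its excess over $(2-\gamma)/\gamma$ has exact order $1-\lambda L$. For the adaptive step-size of Shehu and Iyiola, the exact condition over all Lipschitz constants is $\alpha\le(2-\gamma)/\gamma$. A new adaptive rule with the same cost per iteration covers every $\alpha<\alpha_+$. In the ranges we establish, convergence is linear when the operator is strongly pseudo-monotone.

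**Keywords:** alternated inertia; projection and contraction method; variational inequality; pseudo-monotone operator; sharp parameter range.

**MSC classification:** 47H05, 47J20, 47J25, 65K15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$. The variational inequality VI$(A,C)$ asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1}$$
Its solution set is written $S$.

Iterating $x\mapsto P_C(x-\lambda Ax)$ with small $\lambda$ solves (1) when $A$ is strongly monotone and Lipschitz, but monotonicity alone is not enough. Korpelevich's extragradient method [12] removes this defect at the price of a second projection. The projection and contraction method of He [8] (see also Solodov and Tseng [18]) uses an explicit correction instead. From a base point $w_n$ it computes
$$\begin{cases}y_n=P_C(w_n-\lambda_nAw_n),\\ d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\\ x_{n+1}=w_n-\gamma\eta_nd_n,\end{cases}\tag{2}$$
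where $\gamma\in(0,2)$ and $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, with $\eta_n=0$ if $d_n=0$.

The classical choice is $w_n=x_n$. Dong et al. [5] extrapolate at every step, which gives up Fejér monotonicity. For proximal and fixed point iterations, Mu and Peng [13] and Iutzeler and Hendrickx [9] recover this property along the even iterates by extrapolating only at every other step:
$$w_n=\begin{cases}x_n,&n\text{ even},\\ x_n+\alpha_n(x_n-x_{n-1}),&n\text{ odd}.\end{cases}\tag{3}$$
See also [10] for the proximal gradient method.

### 1.1 Contributions and Related Work

Shehu and Iyiola [17] combined (2) and (3). Their main result [17, Theorem 4.4] gives weak convergence when $S\neq\emptyset$, the operator is pseudo-monotone, $L$-Lipschitz and sequentially weakly continuous, $\lambda_n\equiv\lambda<1/L$, and
$$0\le\alpha_n\le\alpha<\alpha_-:=\frac{2-\gamma}{\gamma}.\tag{4}$$
Their Theorem 4.6 treats an adaptive step-size under the same bound. Further variants appear in [14, 16, 19]. To our knowledge, convergence of (2)–(3) on this class has not been proved for any constant inertial factor above $\alpha_-$.

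The bound (4) has a geometric meaning. An even step followed by extrapolation is a relaxed projection onto a half-space containing $S$, with relaxation $\gamma(1+\alpha_n)$. Condition (4) keeps this number below $2$. Beyond $2$ the step can increase the distance to $S$, so an argument that requires each step to be nonexpanding must stop there.

We show that the increase can be paid for by the *preceding* step. The key is a bound on the residual after a non-extrapolated step in terms of the length of that step (Lemma 4.2). It leads to Fejér monotonicity of the extrapolated points $w_{2k+1}$.

Put $\kappa=\lambda L$ and
$$\Lambda(\rho):=\frac{1-\gamma+\sqrt{1+\gamma(2-\gamma)/\rho^2}}{\gamma},\qquad\rho\ge1.\tag{5}$$
This function decreases strictly from $\Lambda(1)=\alpha_+$ to the limit $\alpha_-$. For the problem class of [17], our results are as follows.

- With fixed $\lambda<1/L$, the unmodified method converges weakly if $\alpha_n\ge 0$ and
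$$\limsup_n\alpha_n<\Lambda\Big(\tfrac\gamma2+\gamma\kappa+\sqrt{(1-\tfrac\gamma2)^2+\tfrac{\kappa^2}{1-\kappa^2}}\Big).$$
This strictly enlarges (4) for all $\gamma$ and $\kappa$ (Theorem 4.5).

- The method can diverge in $\mathbb R^2$ for each constant factor above $\Lambda(1+\gamma\kappa)$. Factors in $[0,\alpha]$ are safe on the whole class for *some* $\kappa\in(0,1)$ exactly when $\alpha<\alpha_+$. They are safe for *all* $\kappa\in(0,1)$ exactly when $\alpha\le\alpha_-$ (Theorem 6.6).

- When $L$ is unrestricted, the adaptive rule of [17] is safe exactly when $\alpha\le\alpha_-$. We give a rule that does not use $L$ and covers every $\alpha<\alpha_+$ (Theorem 4.7). No nonincreasing step-size rule with a prescribed first step covers any $\alpha>\alpha_+$ (Example 6.2).

- Under strong pseudo-monotonicity, convergence is linear in the ranges of Theorems 4.5 and 4.7. We also enlarge the inertial range of the linear convergence result [17, Theorem 5.1] (Theorems 5.1 and 5.2).

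Compensating long steps by short ones is a known idea in other settings. Grimmer [7] and Altschuler and Parrilo [1] use it for gradient descent on smooth convex functions. Closest in spirit is the work of Combettes and Madariaga [3]. They allow random relaxations $\beta$ above $2$ in half-space methods, provided that $\beta(2-\beta)$ has nonnegative expectation and $\beta$ is independent of the current iterate and direction. A deterministic alternation has no such independence, and Lemma 4.2 takes its place. Iutzeler and Hendrickx [9] observed that the best factor for an affine iteration can exceed their general bound. Planar rotations are a standard test of inertial bounds; see, for example, [4].

Section 2 collects the tools and Section 3 states the methods. Weak and linear convergence are proved in Sections 4 and 5. Section 6 contains the examples and the resulting thresholds, and Section 7 states what remains open.

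## 2 Preliminaries

**Definition 2.1.** The operator $A$ is

(a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(b) *pseudo-monotone* if, for all $x,y\in H$, $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$;

(c) *$\delta$-strongly pseudo-monotone*, where $\delta>0$, if the same premise implies $\langle Ax,x-y\rangle\ge\delta\|x-y\|^2$.

A sequence $\{v_k\}$ is *Fejér monotone* with respect to $S$ if $\|v_k-z\|$ is nonincreasing for each $z\in S$.

We use two standard properties of the metric projection [2]:
$$\langle v-P_Cv,P_Cv-x\rangle\ge0\qquad\forall v\in H,\ x\in C,\tag{6}$$
$$\big\|P_Cv-P_Cv'-\tfrac12(v-v')\big\|\le\tfrac12\|v-v'\|\qquad\forall v,v'\in H.\tag{7}$$
The second is a restatement of firm nonexpansiveness.

The next fact is well known (cf. [6]). We include the proof because $w$ need not lie in $C$.

**Lemma 2.2.** *If $w,a\in H$ and $0<\lambda'\le\lambda$, then $\|w-P_C(w-\lambda'a)\|\le\|w-P_C(w-\lambda a)\|$.*

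*Proof.* Call the two residual vectors $r'$ and $r$. By (6), $\langle r/\lambda-a,r'-r\rangle\ge0$ and $\langle r'/\lambda'-a,r-r'\rangle\ge0$. Adding these and using the Cauchy–Schwarz inequality gives
$$\big(\|r\|/\lambda-\|r'\|/\lambda'\big)\big(\|r'\|-\|r\|\big)\ge0.$$
This is impossible if $\|r'\|>\|r\|$. □

**Lemma 2.3** (Minty). *If $A$ is continuous, $p\in C$, and $\langle Ax,x-p\rangle\ge0$ for all $x\in C$, then $p\in S$.*

*Proof.* For $y\in C$, take $x=p+t(y-p)$, divide by $t$, and let $t\downarrow0$. □

**Lemma 2.4** (Opial [15]). *Let $S\ne\emptyset$. If $\lim_k\|v_k-z\|$ exists for every $z\in S$ and all weak sequential cluster points of $\{v_k\}$ lie in $S$, then $\{v_k\}$ converges weakly to a point of $S$.*

## 3 Proposed Methods

**Assumption 3.1.**

(a) $A$ is pseudo-monotone and $L$-Lipschitz on $H$.

(b) $S\neq\emptyset$.

(c) If $v_k\in C$, $v_k\rightharpoonup p$ and $\|Av_k\|\to0$, then $Ap=0$.

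Part (c) follows from the sequential weak continuity assumed in [17]. It is automatic in finite dimension. It also holds for monotone $A$, since a continuous monotone operator on $H$ is maximally monotone and so has a weakly–strongly sequentially closed graph [2].

Each algorithm below starts from $x_0,x_1\in H$, $\gamma\in(0,2)$ and factors $\alpha_n\ge0$, and performs (3) and (2) for $n=1,2,\dots$. It stops if $y_n=w_n$ or $Ay_n=0$, in which case $y_n\in S$. All convergence statements concern runs that do not stop. We write
$$r_n:=w_n-y_n,\qquad u_n:=\eta_nd_n.$$
The algorithms differ only in their step-sizes. The first two are those of [17].

**Algorithm 1** (fixed step-size). Take $\lambda_n\equiv\lambda\in(0,1/L)$.

**Algorithm 2** (adaptive step-size). Choose $\lambda_1>0$ and $\mu\in(0,1)$. Set
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|r_n\|}{\|Aw_n-Ay_n\|}\Big\},$$
with $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$.

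**Algorithm 3** (adaptive step-size with a residual test). Choose $\lambda_1>0$, $\mu\in(0,1)$ and $R>1$. Set $\lambda_{n+1}=\lambda_n/2$ if at least one of the following holds:

1. $\lambda_n\|Aw_n-Ay_n\|>\mu\|r_n\|$;
2. $n$ is even and $\|r_n\|>R\|u_{n-1}\|$.

Otherwise set $\lambda_{n+1}=\lambda_n$.

**Remark 3.2.** (a) Algorithm 3 never repeats a step. Like the other two, it uses one projection and two evaluations of $A$ per iteration.

(b) In terms of the base points, (2)–(3) read
$$w_{n+1}=\begin{cases}w_n-\gamma u_n,&n\text{ odd},\\ w_n-\gamma(1+\alpha_{n+1})u_n,&n\text{ even}.\end{cases}\tag{8}$$
The vector $u_n$ is the orthogonal projection of $r_n$ onto $\mathbb Rd_n$. In particular, $\|u_n\|\le\|r_n\|$.

(c) For $\alpha\ge0$ and $\beta=\gamma(1+\alpha)$,
$$\alpha<\Lambda(\rho)\iff\rho^2\beta(\beta-2)<\gamma(2-\gamma).\tag{9}$$
The same equivalence holds with both inequalities reversed.

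## 4 Convergence Analysis

Assumption 3.1 is in force in this section. We consider indices $n$ at which
$$\lambda_n\|Aw_n-Ay_n\|\le\nu\|r_n\|\tag{10}$$
for a given $\nu\in(0,1)$. The first lemma is the usual estimate for (2), as in [8, 17], written for an arbitrary nonnegative relaxation.

**Lemma 4.1.** *If (10) holds at $n$, then*
$$\|u_n\|^2\ge(1-\nu^2)\|r_n\|^2,\qquad\|r_n-u_n\|\le\frac{\nu}{\sqrt{1-\nu^2}}\|u_n\|.\tag{11}$$
*Moreover, for $z\in S$ and $b\ge0$ we have $\langle Ay_n,y_n-z\rangle\ge0$ and*
$$\|w_n-bu_n-z\|^2\le\|w_n-z\|^2-b(2-b)\|u_n\|^2-b\lambda_n\langle Ay_n,y_n-z\rangle.\tag{12}$$

*Proof.* Condition (10) says that $\|r_n-d_n\|\le\nu\|r_n\|$. Hence $d_n\ne0$ and $\|r_n-u_n\|\le\nu\|r_n\|$. The identity $\|r_n\|^2=\|u_n\|^2+\|r_n-u_n\|^2$ now gives (11). Expanding $\|r_n-d_n\|^2\le\|r_n\|^2$ gives $\eta_n\ge1/2$.

By (6), applied to $v=w_n-\lambda_nAw_n$,
$$\langle d_n,y_n-x\rangle\ge\lambda_n\langle Ay_n,y_n-x\rangle\qquad\forall x\in C.\tag{13}$$
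For $x=z$ the right side is nonnegative, by pseudo-monotonicity and $\langle Az,y_n-z\rangle\ge0$. Therefore
$$\langle u_n,w_n-z\rangle=\langle u_n,r_n\rangle+\eta_n\langle d_n,y_n-z\rangle\ge\|u_n\|^2+\tfrac{\lambda_n}{2}\langle Ay_n,y_n-z\rangle.$$
Expanding the left side of (12) finishes the proof. □

For $\kappa>0$ and $\nu\in(0,1)$ define
$$\rho(\kappa,\nu):=\frac\gamma2+\gamma\kappa+\sqrt{\Big(1-\frac\gamma2\Big)^2+\frac{\nu^2}{1-\nu^2}},$$
$$\rho_{\rm m}(\kappa,\nu):=\frac\gamma2\sqrt{1+\kappa^2}+\sqrt{\Big(1-\frac\gamma2\Big)^2+\Big(\frac{\gamma\kappa}2+\frac{\nu}{\sqrt{1-\nu^2}}\Big)^2}.$$
Both numbers exceed $1$. For fixed $\gamma$ and $\kappa\downarrow0$,
$$\rho(\kappa,\kappa)=1+\gamma\kappa+O(\kappa^2),\qquad\rho_{\rm m}(\kappa,\kappa)=1+O(\kappa^2).\tag{14}$$

The residuals of an averaged nonexpansive iteration never increase. The next lemma is a substitute for this fact in the setting of (2).

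**Lemma 4.2.** *Let $n$ be odd. Suppose that (10) holds at $n$, that $\lambda_{n+1}\le\lambda_n$, and that $\lambda_nL\le\kappa$. Then*
$$\|r_{n+1}\|\le\rho(\kappa,\nu)\|u_n\|.$$
*If $A$ is monotone, the same holds with $\rho_{\rm m}(\kappa,\nu)$.*

*Proof.* Put
$$h=w_{n+1}-w_n=-\gamma u_n,\qquad g=\lambda_n(Aw_{n+1}-Aw_n),\qquad\hat y=P_C(w_{n+1}-\lambda_nAw_{n+1}).$$
Then $\|g\|\le\gamma\kappa\|u_n\|$. By (7), the vector $e=\hat y-y_n-\frac12(h-g)$ satisfies $\|e\|\le\frac12\|h-g\|$. Also
$$w_{n+1}-\hat y=r_n+\tfrac12(h+g)-e.$$
Lemma 2.2 gives $\|r_{n+1}\|\le\|w_{n+1}-\hat y\|$, so
$$\|r_{n+1}\|\le\big\|(1-\tfrac\gamma2)u_n+(r_n-u_n)+\tfrac12g\big\|+\tfrac12\|h-g\|.\tag{15}$$
Since $u_n\perp r_n-u_n$, the right side is at most
$$\sqrt{(1-\tfrac\gamma2)^2\|u_n\|^2+\|r_n-u_n\|^2}+\tfrac12\|h\|+\|g\|.$$
The first claim follows from (11).

If $A$ is monotone, then $\langle g,h\rangle\ge0$, that is, $\langle g,u_n\rangle\le0$. The square of the first norm on the right of (15) is then at most
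$$(1-\tfrac\gamma2)^2\|u_n\|^2+\big(\|r_n-u_n\|+\tfrac12\|g\|\big)^2.$$
In addition, $\|h-g\|^2\le\gamma^2(1+\kappa^2)\|u_n\|^2$. This proves the second claim. □

All three algorithms will be shown to satisfy the following condition.

**Condition (G).** We have $\underline\lambda:=\inf_n\lambda_n>0$, and there are $N$, $\nu\in(0,1)$, $\bar\rho\ge1$ and $\alpha\in[0,\Lambda(\bar\rho))$ such that:

- for all $n\ge N$, inequality (10) holds and $\alpha_n\le\alpha$;
- for all odd $n\ge N$, $\|r_{n+1}\|\le\bar\rho\|u_n\|$.

**Lemma 4.3.** *Assume (G), and put $\beta=\gamma(1+\alpha)$ and*
$$c_1=(1-\nu^2)\big[\gamma(2-\gamma)-\bar\rho^2\max\{0,\beta(\beta-2)\}\big].$$
*Then $0<c_1<1$, and for all $z\in S$ and all odd $n\ge N$,*
$$\|w_{n+2}-z\|^2\le\|w_n-z\|^2-c_1\|r_n\|^2-\gamma\lambda_n\langle Ay_n,y_n-z\rangle.\tag{16}$$

*Proof.* The bounds on $c_1$ follow from (9) and $\gamma(2-\gamma)\le1$. By (8) and (12),
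$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\gamma(2-\gamma)\|u_n\|^2-\gamma\lambda_n\langle Ay_n,y_n-z\rangle.$$
The next step has relaxation $b=\gamma(1+\alpha_{n+2})\in(0,\beta]$, so $b(b-2)\le\max\{0,\beta(\beta-2)\}$. Since $\|u_{n+1}\|\le\|r_{n+1}\|\le\bar\rho\|u_n\|$, inequality (12) gives
$$\|w_{n+2}-z\|^2\le\|w_{n+1}-z\|^2+\bar\rho^2\max\{0,\beta(\beta-2)\}\|u_n\|^2.$$
Add the two estimates and use (11). □

In the next proof, cluster points are identified by the perturbation argument of Vuong [20], which is also used in [17].

**Lemma 4.4.** *Under (G), $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* By (16), $\lim_k\|w_{2k+1}-z\|$ exists for every $z\in S$, and $r_{2k+1}\to0$. Condition (G) then gives $r_{2k}\to0$. Hence $u_n\to0$ and, by (10), $d_n\to0$. It follows that
$$w_{n+1}-w_n\to0,\qquad x_{n+1}-w_n\to0.\tag{17}$$

Let $w_n\rightharpoonup p$ along a subsequence of odd indices, and work along this subsequence. Then $y_n\rightharpoonup p$, so $p\in C$. If $\liminf\|Ay_n\|=0$, Assumption 3.1(c) gives $Ap=0$, and $p\in S$.

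Otherwise, fix $x\in C$. By (13),
$$\langle Ay_n,x-y_n\rangle\ge-\varepsilon_n,\qquad\varepsilon_n:=\|d_n\|\,\|x-y_n\|/\underline\lambda\to0.$$
The points $v_n=x+\varepsilon_nAy_n/\|Ay_n\|^2$ converge to $x$ in norm and satisfy $\langle Ay_n,v_n-y_n\rangle\ge0$. By pseudo-monotonicity, $\langle Av_n,v_n-y_n\rangle\ge0$. Since $Av_n\to Ax$ in norm, the limit is $\langle Ax,x-p\rangle\ge0$. Lemma 2.3 gives $p\in S$.

By Lemma 2.4, $\{w_{2k+1}\}$ converges weakly to a point of $S$. By (17), $\{x_n\}$ has the same weak limit. □

**Theorem 4.5.** *Let Assumption 3.1 hold, let $\{x_n\}$ be generated by Algorithm 1, and put $\kappa=\lambda L$. If*
$$\limsup_n\alpha_n<\Lambda\big(\rho(\kappa,\kappa)\big),\tag{18}$$
*then $\{x_n\}$ converges weakly to a point of $S$. If (18) holds with $\sup$ in place of $\limsup$, then $\{w_{2k+1}\}_{k\ge0}$ is Fejér monotone with respect to $S$. For monotone $A$, both statements hold with $\rho_{\rm m}$ in place of $\rho$.*

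*Proof.* Inequality (10) holds for all $n$ with $\nu=\kappa$. By Lemma 4.2, Condition (G) holds with $\bar\rho=\rho(\kappa,\kappa)$, or with $\bar\rho=\rho_{\rm m}(\kappa,\kappa)$ in the monotone case. Under the bound on $\sup_n\alpha_n$ we may take $N=1$. Apply Lemmas 4.3 and 4.4. □

**Remark 4.6.** Since $\Lambda>\alpha_-$ everywhere, Theorem 4.5 strictly extends [17, Theorem 4.4] for every $\gamma\in(0,2)$ and every $\lambda\in(0,1/L)$. By (14), the right side of (18) tends to $\alpha_+$ as $\kappa\downarrow0$.

We turn to the adaptive methods.

**Theorem 4.7.** *Let Assumption 3.1 hold. The sequence $\{x_n\}$ converges weakly to a point of $S$ in each of the following cases.*

(i) *It is generated by Algorithm 2 and $\limsup_n\alpha_n<\Lambda(\rho(\lambda_1L,\mu))$. This holds for every $L$ if $\limsup_n\alpha_n\le\alpha_-$.*

(ii) *It is generated by Algorithm 3 and $\limsup_n\alpha_n<\Lambda(R)$. If $\limsup_n\alpha_n<\alpha_+$, such an $R>1$ exists and can be chosen independently of the problem.*

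*Proof.* (i) The step-sizes are nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. Choose $\nu\in(\mu,1)$ with $\limsup_n\alpha_n<\Lambda(\rho(\lambda_1L,\nu))$. Since $\lambda_{n+1}\|Aw_n-Ay_n\|\le\mu\|r_n\|$, inequality (10) holds for large $n$. Lemma 4.2 with $\kappa=\lambda_1L$ gives (G).

(ii) By (14), there is $\kappa_0\in(0,\mu]$ with $\rho(\kappa_0,\kappa_0)\le R$. Suppose that the step-size is halved infinitely often. Then $\lambda_nL\le\kappa_0$ for all $n\ge m$, for some $m$. For $n>m$ the first test is not triggered, because $\kappa_0\le\mu$. Neither is the second, by Lemma 4.2 applied at $n-1$ with $\kappa=\nu=\kappa_0$. This is a contradiction.

So there are only finitely many halvings. After the last one neither test is triggered, which gives (G) with $\nu=\mu$ and $\bar\rho=R$.

In both cases Lemma 4.4 applies. □

## 5 Linear Convergence

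In this section $A$ is $L$-Lipschitz and $\delta$-strongly pseudo-monotone, and $S\ne\emptyset$. Then $S$ is a single point $z$. Assumption 3.1(c) is not needed, as it was used only in Lemma 4.4.

**Theorem 5.1.** *Under the parameter conditions of Theorem 4.5 or Theorem 4.7, $\{x_n\}$ converges R-linearly to $z$. With the constants of Lemma 4.3 and $c_2=\gamma\delta\underline\lambda$,*
$$\|w_{n+2}-z\|^2\le\Big(1-\frac{c_1c_2}{c_1+c_2}\Big)\|w_n-z\|^2\qquad\text{for odd }n\ge N.\tag{19}$$

*Proof.* Condition (G) holds by the proofs of those theorems. Since $\langle Ay_n,y_n-z\rangle\ge\delta\|y_n-z\|^2$, inequality (16) gives
$$\|w_{n+2}-z\|^2\le\|w_n-z\|^2-c_1\|r_n\|^2-c_2\|y_n-z\|^2.\tag{20}$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|w_n-z\|^2\le(c_1^{-1}+c_2^{-1})\big(c_1\|r_n\|^2+c_2\|y_n-z\|^2\big),$$
and (19) follows. For odd $n\ge N$ we also have
$$c_1\|r_n\|^2\le\|w_n-z\|^2,\qquad\|x_{n+1}-w_n\|\le\gamma\|r_n\|,\qquad\|x_{n+2}-x_{n+1}\|\le\gamma\bar\rho\|r_n\|.$$
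So the linear rate passes to $\{x_n\}$. □

For this class, [17] also considers the method without the contraction step.

**Algorithm 4** ([17, Algorithm 3]). Take $0<\lambda<2\delta/L^2$ and $\alpha_n\equiv\alpha\ge0$. Define $w_n$ by (3) and set $x_{n+1}=P_C(w_n-\lambda Aw_n)$.

**Theorem 5.2.** *Put $s=\lambda L^2/(2\delta)\in(0,1)$. If*
$$(1+\lambda L)^2(1+\alpha)(\alpha+s-1)<1-s,\tag{21}$$
*then Algorithm 4 converges R-linearly to $z$.*

*Proof.* Choose $s'\in(s,1)$ such that (21) still holds with $s'$ in place of $s$, and put $c_2=2\lambda\delta(1-s/s')>0$. Write $y_n=x_{n+1}$ and $r_n=w_n-y_n$. As in [11, 17], inequality (6) gives
$$\langle r_n,y_n-z\rangle\ge\lambda\langle Aw_n,y_n-z\rangle\ge\lambda\delta\|y_n-z\|^2-\lambda L\|r_n\|\|y_n-z\|.$$
By Young's inequality, the last expression is at least $\frac{c_2}2\|y_n-z\|^2-\frac{s'}2\|r_n\|^2$. Hence, for $b\ge0$,
$$\|w_n-br_n-z\|^2\le\|w_n-z\|^2-b(2-s'-b)\|r_n\|^2-bc_2\|y_n-z\|^2.\tag{22}$$

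Let $n$ be odd and $T=P_C(I-\lambda A)$. Then $w_{n+1}=w_n-r_n=Tw_n$ and $w_{n+2}=w_{n+1}-(1+\alpha)r_{n+1}$. Moreover,
$$\|r_{n+1}\|=\|Tw_n-Tw_{n+1}\|\le(1+\lambda L)\|r_n\|.$$
Apply (22) with $b=1$ at $n$ and with $b=1+\alpha$ at $n+1$. This yields (20) with
$$c_1=1-s'-(1+\lambda L)^2(1+\alpha)\max\{0,\alpha+s'-1\}>0,$$
and therefore (19). Since $x_{n+1}=w_n-r_n$ and $x_{n+2}=x_{n+1}-r_{n+1}$, the rate passes to $\{x_n\}$ as before. □

**Remark 5.3.** Theorem 5.1 of [17] requires $\alpha\le(1-q)/(1+q)$, where $q^{-2}=1+2\lambda\delta(1-s)$. To compare the ranges, note that $\delta\le L$ when $H\neq\{0\}$. Indeed, for a unit vector $e$ with $\langle A0,e\rangle\ge0$ we have $\delta t^2\le t\|A0\|+Lt^2$ for all $t>0$. Thus
$$\frac{1-q}{1+q}\le\frac{q^{-2}-1}{4}=s(1-s)\frac{\delta^2}{L^2}<1-s,$$
whereas (21) holds for all $\alpha\le1-s$. For $\lambda=\delta/L^2$, the earlier bound is at most $\delta^2/(4L^2)$, while (21) always allows $\alpha=1/2$. Every $\alpha<\sqrt2$ satisfies (21) when $\lambda$ is small enough.

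## 6 Examples

The examples below are exact constructions that bound the possible inertial ranges from above. In all of them $H=C=\mathbb R^2$, $S=\{0\}$, $\alpha_n\equiv\alpha$ and $x_0=x_1$. They satisfy Assumption 3.1 as well as the hypotheses that [17] places on the problem. We write $\beta=\gamma(1+\alpha)$ and identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 6.1.** *Let $\varphi:\mathbb C\setminus\{0\}\to(0,\infty)$, and put $Ax=-i\varphi(x)x$ and $A0=0$. Then $A$ is pseudo-monotone and $S=\{0\}$. If $w_n\ne0$ and $t=\lambda_n\varphi(w_n)$, the method does not stop at step $n$, and*
$$y_n=(1+it)w_n,\qquad w_n-bu_n=m_b(t)w_n,\qquad m_b(t):=1+b\,\frac{it-t^2}{1+t^2}.$$
*Furthermore,*
$$|m_b(t)|^2=1+b(b-2)\frac{t^2}{1+t^2}>0,\qquad\arg m_b(t)=bt+O(t^3)\quad(t\downarrow0).\tag{23}$$

*Proof.* For nonzero $x,y$, the numbers $\langle Ay,x-y\rangle$ and $\langle Ax,x-y\rangle$ are both positive multiples of $\langle-iy,x\rangle$. If $x=0$ or $y=0$, both vanish. So $A$ is pseudo-monotone, and its only zero is $0$.

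Since $C=H$, we have $r_n=-itw_n\neq0$, and $d_n=\lambda_nAy_n$ is a nonzero real multiple of $iy_n$. Projecting $r_n=\frac{-t^2-it}{1+t^2}y_n$ onto $\mathbb R\,iy_n$ gives
$$u_n=\frac{-it}{1+t^2}y_n=\frac{t^2-it}{1+t^2}w_n.$$
The stated formulas follow. □

For $\sigma\ge1$ put $\zeta=m_\gamma(t)m_\beta(\sigma t)$. By (23),
$$|\zeta|^2=1+\big[\sigma^2\beta(\beta-2)-\gamma(2-\gamma)\big]t^2+O(t^4).\tag{24}$$
By (9), the bracket is positive exactly when $\alpha>\Lambda(\sigma)$.

**Example 6.2.** *Let $\alpha>\alpha_+$, $L>0$ and $\lambda_1>0$. There is a linear, monotone, $L$-Lipschitz operator for which (2)–(3), started at $x_1\ne0$, fails to converge to the solution for every positive nonincreasing step-size sequence beginning with $\lambda_1$.*

*Proof.* Put $B=\gamma(2-\gamma)$ and $D=\beta(\beta-2)$, so that $D>B$. Take $\varphi\equiv\varepsilon\le L$ with $(\lambda_1\varepsilon)^2<(D-B)/(DB)$. The numbers $s_n=(\lambda_n\varepsilon)^2/(1+(\lambda_n\varepsilon)^2)$ are nonincreasing. For even $n$, (8) and (23) give
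$$\frac{|x_{n+2}|^2}{|x_n|^2}=(1+Ds_n)(1-Bs_{n+1})\ge1+s_n(D-B-DBs_n)>1.$$
So $x_n\not\to0$. □

In the next example, the rotation is faster at the points where the long steps begin.

**Example 6.3.** *Let $\kappa=\lambda L\in(0,1)$ and $\alpha>\Lambda(1+\gamma\kappa)$. There is a pseudo-monotone $L$-Lipschitz operator for which Algorithm 1 has an unbounded run.*

*Proof.* Choose $\sigma\in(1,1+\gamma\kappa)$ with $\alpha>\Lambda(\sigma)$. Put $\psi_1=\arg m_\gamma(t)$ and $\psi_2=\arg m_\beta(\sigma t)$. For small $t>0$ we have $0<\psi_1<\psi_2$ and $|\zeta|>1$. By continuity, there are arbitrarily small $t$ for which $2\pi/(\psi_1+\psi_2)$ is an integer.

For such a $t$, let $f$ be the continuous function of period $\psi_1+\psi_2$ that satisfies $f(0)=t$ and $f(\psi_1)=\sigma t$ and is affine on $[0,\psi_1]$ and on $[\psi_1,\psi_1+\psi_2]$. It is $2\pi$-periodic, so $\varphi(x)=f(\arg x)/\lambda$ is well defined.

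The map $\lambda A$ is continuous, and it is smooth off finitely many rays. There its derivative has norm at most
$$\max f+\max|f'|=\sigma t+\frac{(\sigma-1)t}{\psi_1}.$$
As $t\downarrow0$, this tends to $(\sigma-1)/\gamma<\kappa$. So $A$ is $L$-Lipschitz for small $t$.

Start at $x_1=1$. By induction, $w_{2k+1}=\zeta^k$ and $x_{2k+2}=m_\gamma(t)\zeta^k$, which is unbounded. □

Algorithm 2 compares values of $A$ only at $w_n$ and $y_n$. It can therefore miss a large change between $w_n$ and $w_{n+1}$.

**Example 6.4.** *Let $\alpha>\alpha_-$, $\lambda_1>0$ and $\mu\in(0,1)$. There is a pseudo-monotone Lipschitz operator for which Algorithm 2 has an unbounded run.*

*Proof.* Choose $\sigma>1$ with $\alpha>\Lambda(\sigma)$. Take $t>0$ so small that $\sigma t\le\mu$ and $|\zeta|>1$, and put
$$p_1=1,\qquad q_1=1+it,\qquad p_2=m_\gamma(t),\qquad q_2=(1+i\sigma t)m_\gamma(t).$$

We claim that, for small $t$, none of the quotients $p_2/p_1$, $p_2/q_1$, $q_2/p_1$, $q_2/q_1$ equals $\zeta^k$ with $k\in\mathbb Z$. The logarithms of their moduli are $O(t^2)$, so by (24) any such $k$ is bounded independently of $t$. Up to $O(t^3)$, their arguments are
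$$\gamma t,\qquad(\gamma-1)t,\qquad(\gamma+\sigma)t,\qquad(\gamma+\sigma-1)t,$$
while $\arg\zeta=(\gamma+\beta\sigma)t+O(t^3)$ with $\beta>2$. As $k$ is bounded, this forces $k=0$ for small $t$. But the first two quotients have modulus below $1$, and the last two have positive argument. This proves the claim.

The quotient of $\mathbb C\setminus\{0\}$ by multiplication by $\zeta$ is a torus, in which $\{p_1,q_1\}$ and $\{p_2,q_2\}$ have disjoint images. Hence there is a smooth positive $\varphi$ with $\varphi(\zeta x)=\varphi(x)$ such that $\lambda_1\varphi=t$ at $p_1,q_1$ and $\lambda_1\varphi=\sigma t$ at $p_2,q_2$.

Since $A(\zeta x)=\zeta Ax$, the norm of $A'(x)$ is bounded by its maximum on the annulus $1\le|x|\le|\zeta|$. Also $A$ is continuous at $0$, because $\varphi$ is bounded. So $A$ is Lipschitz.

Start at $x_1=1$. As long as $\lambda_n=\lambda_1$, the pair $(w_n,y_n)$ equals $\zeta^k(p_1,q_1)$ for $n=2k+1$ and $\zeta^k(p_2,q_2)$ for $n=2k+2$. In both cases $\varphi(w_n)=\varphi(y_n)$, so
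$$\lambda_1|Aw_n-Ay_n|\le\sigma t|r_n|\le\mu|r_n|,$$
and $\lambda_{n+1}=\lambda_1$. Thus the step-size never changes, and $|x_{2k}|\to\infty$. □

For $\lambda$ close to $1/L$, a different obstruction appears, already for the gradient of a convex quadratic.

**Example 6.5.** *There are $K,\omega_0>0$, depending only on $\gamma$, with the following property. If $\omega:=1-\lambda L\in(0,\omega_0)$ and $\alpha>\alpha_-+K\omega$, then Algorithm 1 fails to converge to the solution for some linear, monotone, $L$-Lipschitz operator and some starting point.*

*Proof.* Since $\gamma(1+\alpha_+)\le1+\sqrt2$, Example 6.2 covers $\beta>3$. So let $\beta\in[2,3]$. Take $\lambda A=\operatorname{diag}(\kappa,\frac12)$, where $\kappa=1-\omega\ge\frac12$.

Here $r_n=\lambda Aw_n$ and $d_n=(I-\lambda A)r_n$. Let $\tau$ be the squared ratio of the second coordinate of $r_n$ to the first. Then
$$\eta_n=\eta(\tau):=\frac{4\omega+2\tau}{4\omega^2+\tau}.$$
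A step with relaxation $b$ multiplies the two coordinates of $r_n$ by $1-b\kappa\omega\eta(\tau)$ and $1-b\eta(\tau)/4$, respectively. It therefore replaces $\tau$ by
$$\Phi_b(\tau)=\tau\,\frac{(1-b\eta(\tau)/4)^2}{(1-b\kappa\omega\eta(\tau))^2}.$$
We look for a fixed point of $\Phi_\gamma\circ\Phi_\beta$ of order $\omega^3$.

Put $P=2\gamma/(2-\gamma)$ and let $\xi\in[P,16P]$. All estimates below are for $\omega\downarrow0$ and are uniform in $\xi$ and $\beta$. We have
$$\omega\,\eta(\omega^3\xi)=1+O(\omega),\qquad p(\xi):=\frac{\Phi_\beta(\omega^3\xi)}{\omega}=\frac{\beta^2\xi}{16(\beta-1)^2}+O(\omega).\tag{25}$$
The coefficient $\beta^2/(16(\beta-1)^2)$ lies in $[\frac9{64},\frac14]$. So for small $\omega$ the function $p$ is continuous, takes values in $[P/8,5P]$, and satisfies $p(P)<P/2$ and $p(16P)>2P$.

Next, uniformly for $p\in[P/8,5P]$,
$$\eta(\omega p)=2+\frac4p+O(\omega),\qquad1-\frac\gamma4\eta(\omega p)=\Big(1-\frac\gamma2\Big)\Big(1-\frac Pp\Big)+O(\omega).\tag{26}$$
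In particular, the denominator of $\Phi_\gamma(\omega p)$ is $1+O(\omega)$. Hence
$$\Xi(\xi):=\Phi_\gamma(\omega p(\xi))-\omega^3\xi$$
is continuous on $[P,16P]$.

The second expression in (26), evaluated at $p(\xi)$, changes sign on this interval. At one of its zeros, $\Xi=-\omega^3\xi<0$. At $\xi=16P$ it is bounded below by a positive constant, so $\Phi_\gamma(\omega p(16P))$ is at least a fixed positive multiple of $\omega$, and $\Xi(16P)>0$. Therefore $\Xi$ has a zero $\xi^*$.

Choose $x_1$ so that $r_1$ has squared ratio $\omega p(\xi^*)$. The ratio then equals $\omega p(\xi^*)$ at all odd steps and $\omega^3\xi^*$ at all even steps. By (25) and (26), every two steps multiply the first coordinate of $r_n$ by a fixed number of modulus
$$\big|1-\gamma\kappa\omega\,\eta(\omega p(\xi^*))\big|\,\big|1-\beta\kappa\omega\,\eta(\omega^3\xi^*)\big|\ge\beta-1-M\omega,$$
where $M>0$ depends only on $\gamma$. Since $\beta-2=\gamma(\alpha-\alpha_-)$, this modulus exceeds $1$ when $\alpha>\alpha_-+M\omega/\gamma$. The first coordinates of $r_n$ and $d_n=\lambda Ay_n$ never vanish, so the run does not stop, and $\{x_{2k}\}$ is unbounded. Take $K=M/\gamma$. □

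We now combine the examples with Section 4. Fix $\gamma\in(0,2)$ and $\kappa\in(0,1)$. Call $\alpha\ge0$ *admissible for $\kappa$* if Algorithm 1 with $\lambda=\kappa/L$ stops or converges weakly to a solution for every problem satisfying Assumption 3.1, all starting points, and every sequence $\{\alpha_n\}\subset[0,\alpha]$. Let $\hat\alpha(\kappa)$ be the supremum of the admissible values. Define $\hat\alpha_{\rm m}(\kappa)$ in the same way, using monotone operators only.

**Theorem 6.6.** *Fix $\gamma\in(0,2)$.*

(i) *For every $\kappa\in(0,1)$,*
$$\Lambda(\rho(\kappa,\kappa))\le\hat\alpha(\kappa)\le\Lambda(1+\gamma\kappa).$$

(ii) *As $\kappa\downarrow0$,*
$$\hat\alpha(\kappa)=\alpha_+-\frac{\gamma(2-\gamma)}{\sqrt{1+\gamma(2-\gamma)}}\,\kappa+O(\kappa^2),\qquad\hat\alpha_{\rm m}(\kappa)=\alpha_++O(\kappa^2).$$

(iii) *There is a constant $K_\gamma$ such that, for every $\kappa\in(0,1)$,*
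$$\frac{2-\gamma}{48}(1-\kappa)\le\hat\alpha(\kappa)-\alpha_-\le K_\gamma(1-\kappa).$$

(iv) *A number $\alpha\ge0$ is admissible for some $\kappa\in(0,1)$ if and only if $\alpha<\alpha_+$. It is admissible for all $\kappa\in(0,1)$ if and only if $\alpha\le\alpha_-$.*

(v) *For any given $\lambda_1$ and $\mu$, Algorithm 2 stops or converges weakly to a solution for all problems satisfying Assumption 3.1 (with arbitrary $L$), all starting points and all $\{\alpha_n\}\subset[0,\alpha]$ if and only if $\alpha\le\alpha_-$.*

*Proof.* Part (i) is Theorem 4.5 together with Example 6.3. In the same way, Theorem 4.5 and Example 6.2 give $\Lambda(\rho_{\rm m}(\kappa,\kappa))\le\hat\alpha_{\rm m}(\kappa)\le\alpha_+$. Part (ii) now follows from (14) and $\Lambda'(1)=-(2-\gamma)/\sqrt{1+\gamma(2-\gamma)}$.

For the lower bound in (iii), note that
$$\rho(\kappa,\kappa)\le1+\gamma\kappa+\frac{\kappa}{\sqrt{1-\kappa^2}}\le\frac4{\sqrt{1-\kappa}}.$$
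The inequality $\sqrt{1+v}-1\ge v/3$ on $[0,1]$ gives $\Lambda(\rho)-\alpha_-\ge(2-\gamma)/(3\rho^2)$, and the bound follows from (i). The upper bound is Example 6.5 when $1-\kappa<\omega_0$. For the remaining $\kappa$ it follows from $\hat\alpha\le\alpha_+$ after enlarging the constant.

For (iv), part (i) shows that $\hat\alpha(\kappa)<\alpha_+$ for all $\kappa$, and (ii) shows that $\hat\alpha(\kappa)\to\alpha_+$ as $\kappa\downarrow0$. Part (iii) shows that $\hat\alpha(\kappa)>\alpha_-$ for all $\kappa$ and that $\hat\alpha(\kappa)\to\alpha_-$ as $\kappa\uparrow1$.

Part (v) is Theorem 4.7(i) together with Example 6.4. □

Table 1: The bounds of Theorem 6.6(i) for $\gamma=1$, rounded outward. The bound of [17] is $1$ in every column.

| $\lambda L$ | $\to0$ | $0.1$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|---|
| Convergence below | $\sqrt2$ | 1.345 | 1.257 | 1.149 | 1.077 | 1.039 |
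| Counterexample above | $\sqrt2$ | 1.352 | 1.281 | 1.202 | 1.152 | 1.131 |

## 7 Final Remarks

Pairing each extrapolated step with the step before it extends the convergence of the alternated inertial projection and contraction method beyond $(2-\gamma)/\gamma$, for every step-size $\lambda<1/L$ and with no additional assumption on the problem. The exact limit of this extension over all fixed step-sizes is $\alpha_+$. Algorithm 3 covers every factor below this limit without knowledge of $L$.

We have not determined $\hat\alpha(\kappa)$ exactly for an individual $\kappa\in(0,1)$. Theorem 6.6 gives two-sided bounds, the first-order behavior at $\kappa=0$ and the order at $\kappa=1$. Our results concern the range in which convergence is guaranteed, and we do not claim that the largest admissible factor gives the fastest method.
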